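# On the Round Complexity of Maximal Broadcast Link Scheduling in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under primary interference, a schedule of wireless broadcast links is a hypergraph matching. Cui, Chen and Ho showed that a maximal schedule on the directed links with positive differential backlog can be found distributedly in $O(\log n)$ expected rounds, where $n$ is the number of nodes. In this paper, we ask how far this time can be reduced when control messages do not collide. We prove that deterministic algorithms need $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds and randomized algorithms need $\Omega(\min\{\log\Delta,\sqrt{\log\log n}\})$ rounds, where $\Delta$ bounds the degrees. Both bounds hold on forests and use only the half-duplex constraint. For arbitrary networks, we give a deterministic $O(\log\Delta+\log^* n)$-round algorithm, whose dependence on $\Delta$ is therefore optimal, and a randomized $O(\log\log n)$-round algorithm. On forests, the complexity in terms of $n$ is exactly $\Theta(\sqrt{\log n})$ without randomization and $\Theta(\sqrt{\log\log n})$ with it. With known lower bounds for matching, these results show that broadcast makes maximal scheduling exponentially faster than point-to-point scheduling, both in $\Delta$ and, for randomized algorithms, in $n$.**

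***Index Terms*—Wireless networks, broadcast advantage, distributed scheduling, hypergraph matching, lower bounds, round elimination.**

## I. Introduction

A distributed scheduler exchanges control messages before every data slot, so its running time is a recurring overhead. Cui, Chen and Ho [1] studied such schedulers for network coded multicast under the primary interference model [2], where one transmission can serve several neighbors. Their randomized algorithm takes the directed graph of links with positive differential backlog and returns a *maximal hypergraph matching* in $O(\log n)$ expected rounds [1, Theorem 6]. They also observed in simulations that scheduling with broadcast sometimes takes fewer rounds than scheduling without it.

We ask how few rounds suffice to compute such a maximal schedule. A maximal graph matching is one valid answer, so every matching algorithm applies. The lower bounds for matching do not, because receivers need not compete for a transmitter. It is then conceivable that $O(\log^* n)$ rounds are enough in every network.

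Our main result rules this out. The requirement that a node cannot transmit and receive at once already forces $\Omega(\log\Delta)$ rounds in sufficiently large forests, however long the messages are. We complement the lower bound with algorithms, as summarized in Table I. In particular, the running time in [1] can be reduced to $O(\log\log n)$ in every network, but not below order $\sqrt{\log\log n}$. The bounds in $n$ are tight on forests, while a quadratic gap remains for arbitrary networks. All results concern the time to compute a maximal schedule, and we make no new claim about throughput.

TABLE I: ROUNDS NEEDED TO COMPUTE A MAXIMAL SCHEDULE

| | Point-to-point [7], [8] | Broadcast, lower bound | Broadcast, forests | Broadcast, all networks |
|---|---|---|---|---|
| In $\Delta$, with an additive $O(\log^* n)$ | $\Omega(\Delta)$ | $\Omega(\log\Delta)$ | $O(\log\Delta)$ | $O(\log\Delta)$ |
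| In $n$, deterministic | $\Omega(\frac{\log n}{\log\log n})$ | $\Omega(\sqrt{\log n})$ | $O(\sqrt{\log n})$ | $O(\log n)$ |
| In $n$, randomized | $\Omega(\sqrt{\log n})$ | $\Omega(\sqrt{\log\log n})$ | $O(\sqrt{\log\log n})$ | $O(\log\log n)$ |

Section II reviews related work, and Section III describes the model. The lower bounds are proved in Section IV and the algorithms are given in Section V. Section VI concludes the paper.

## II. Related Work

To our knowledge, the best earlier upper bounds for this problem are those of [1] and those inherited from maximal matching. The latter include $O(\Delta+\log^* n)$ deterministic rounds [4], $O(\log\Delta+\mathrm{poly}(\log\log n))$ randomized rounds [5], and a recent deterministic algorithm with nearly logarithmic time [6]. The point-to-point lower bounds in Table I are due to Balliu *et al.* [7] and to Khoury and Schild [8].

Lower bounds for maximal matching in general hypergraphs are proved in [9]. They do not cover broadcast hypergraphs, in which any nonempty set of out-neighbors may be served. The directions of the links are also essential here. If every link may be used both ways, standard methods partition the non-isolated nodes into stars in $O(\log^* n)$ rounds, see, e.g., [18].

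Our lower bound uses round elimination [3], [10], [11]. The closest work is on ruling sets [12], [13]. We borrow from it pointer chains and colors with levels. From [12] we also take color sets with exempt edges and their analysis through Hall's theorem. In our problem, a pointer chain can also end at an active link, and active links need not be far apart. The new ingredient is an elimination step that handles such chains while enlarging the palette only exponentially in the number of rounds. The treatment of error probabilities follows [7], [10], and the passage to deterministic algorithms adapts an idea from [14].

Our algorithms use bit-by-bit processing of colors [15], peeling [16], multiple color trials [17], and a witness count in the style of [5]. These are combined with a constant-round degree reduction that is specific to broadcast.

## III. Preliminaries

### A. Network Model

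The input is a loopless directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes, whose in-degrees and out-degrees are at most $\Delta$. An arc $(u,v)$ is a link with positive differential backlog, so $\mathcal G$ is the graph $\mathcal G'$ of [1, Section V-C]. A hyperarc consists of a node and a nonempty set of its out-neighbors. We describe a set of node-disjoint hyperarcs by the arcs that it uses.

*Definition 1 (maximal schedule):* A set $M\subseteq\mathcal E$ is a *half-duplex schedule* if no node has both an entering and a leaving arc in $M$. It is a *schedule* if, in addition, no node has two entering arcs in $M$. A node is *covered* if it is incident to $M$. In either case, $M$ is *maximal* if every arc of $\mathcal G$ has a covered end.

The lower bounds will hold even for maximal half-duplex schedules, while the algorithms compute maximal schedules. Distances ignore directions, and $\mathcal G$ is a *forest* if it has no cycle when directions are ignored. Logarithms are to base 2, and $\log^*$ is the iterated logarithm.

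### B. Distributed Algorithms

As in [1], control messages do not collide. Formally, we use the LOCAL model [3]. Nodes have distinct identifiers in $\{1,\dots,n\}$ and know $n$ and $\Delta$. Each node sees its arcs as numbered *in-ports* and *out-ports*. In each round it can exchange arbitrary messages with all its neighbors, and at the end it reports which of its arcs are in $M$. A randomized algorithm also has private random bits.

We use the following result of Linial [3], in the oriented form given in [16].

*Fact 1:* If every node has at most $d\ge1$ in-neighbors, a proper coloring with $O(d^2)$ colors can be computed deterministically in $O(\log^* n)$ rounds.

## IV. Lower Bounds on the Number of Rounds

In this section, we define a sequence of relaxations of maximal scheduling. An algorithm for one of them yields an algorithm for the next that is one round faster. The last one cannot be solved without communication.

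Fix an integer $t\ge0$ and put $D=16^{t+1}$. We work on the infinite tree $\mathcal T$ in which every node has $D$ in-ports and $D$ out-ports.

### A. Relaxed Scheduling Problems

A node has one of two *modes*, $\mathsf T$ (transmit) or $\mathsf R$ (receive). The out-ports are *open* in mode $\mathsf T$, and the in-ports are open in mode $\mathsf R$. The other ports are *closed*.

The palette $C_0$ consists of one color, of *level* 0. For $s\ge0$, let

$$C_{s+1}=\{(\gamma,r,\mu,b):\ \gamma\in C_s,\ \mathrm{level}(\gamma)\le r\le s+1,\ \mu\in\{\mathsf T,\mathsf R\},\ b\in\{0,1\}\},\tag{1}$$

where $(\gamma,r,\mu,b)$ has level $r$. Every palette contains a color of level 0. A color of $C_s$ is determined by $2s$ bits and a nondecreasing sequence of $s$ levels from $\{0,\dots,s\}$. Hence $|C_s|\le4^s\binom{2s}{s}\le16^s$.

*Definition 2 (state):* An *$s$-state* consists of a mode, a *rank* $r\in\{0,\dots,s\}$, and exactly one of the following:

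- a *pointer* through one port, which must be open if $r=0$;
- a nonempty set $Q\subseteq C_s$ of colors of level at most $r$, together with fewer than $|Q|$ *exempt* ports. Such a state is called *colored*.

A state of rank $r$ puts *marks* on its ports. It puts $\mathsf{rank}(r)$ on every port and $\mathsf{closed}$ on every closed port. A state with a pointer puts $\mathsf{point}(r)$ on the pointer's port. A colored state puts $\mathsf{color}(\gamma)$, for every $\gamma\in Q$, on every port that is not exempt. For $s\le t$, the number of possible marks is

$$2s+3+|C_s|\le D.\tag{2}$$

*Definition 3 (clash):* The following unordered pairs of marks *clash*:

- $\mathsf{point}(r)$ and $\mathsf{closed}$, for any $r$;
- $\mathsf{point}(r)$ and $\mathsf{rank}(r')$, for $r'\ge r\ge1$;
- $\mathsf{color}(\gamma)$ and $\mathsf{color}(\gamma)$, for any $\gamma$.

An arc has a clash if a mark at one end clashes with a mark at the other end.

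Thus, when there are no clashes, following pointers lowers the rank until we reach a colored node or an arc that is open at both ends.

*Proposition 1:* Each node can convert its scheduling output to a 0-state, without communication, so that a maximal half-duplex schedule produces no clash.

*Proof:* A node that reports a selected arc points through the first such port with rank 0, and takes the mode in which this port is open. Any other node takes mode $\mathsf T$, rank 0 and $Q=C_0$, with no exempt port. In a half-duplex schedule, all selected arcs at a node have the same direction, so each selected arc is open at both ends. By maximality, no two colored nodes are adjacent. □

### B. Removing One Round

A node that stops one round early knows only a set of possibilities for each of its arcs. We first describe these sets combinatorially.

*Definition 4 (profile):* Fix $s$. A *signature* is a pair $(X,Y)$ of sets of marks of $s$-states such that no mark in $X$ clashes with a mark in $Y$. A state *fits* a choice of one signature $(X_p,Y_p)$ for each port $p$ if its marks on each $p$ lie in $X_p$. A *profile* $\Sigma$ assigns a nonempty set $\Sigma_p$ of signatures to each port, such that every choice from $\prod_p\Sigma_p$ is fitted by some $s$-state.

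*Proposition 2:* There is a map $\Phi$ from profiles to $(s+1)$-states with the following property. Let $\Sigma,\Sigma'$ be profiles and let $p,p'$ be ports of opposite directions. If $(X,Y)\in\Sigma_p$ and $(Y,X)\in\Sigma'_{p'}$, then the marks of $\Phi(\Sigma)$ on $p$ do not clash with those of $\Phi(\Sigma')$ on $p'$.

*Proof:* For a set $X$ of marks, put $\lambda(X)=\infty$ if $\mathsf{closed}\in X$. Otherwise let $\lambda(X)$ be the largest $r$ with $\mathsf{rank}(r)\in X$, or 0 if there is none. If a state of rank $r$ fits a choice $(X_p,Y_p)_p$, the definitions give two facts.

- (F1) If $\lambda(X_p)<\infty$, then $p$ is open in that state and $r\le\lambda(X_p)$.
- (F2) If the state points through $p$, then $\lambda(Y_p)<\infty$. If also $r\ge1$, then $\lambda(Y_p)<r$.

Given $\Sigma$, call a port $p$ *willing* if some $(X,Y)\in\Sigma_p$ has $\lambda(X)<\infty$. An in-port and an out-port cannot both be willing. Otherwise we could choose the two witnessing signatures together, and by (F1) a fitting state would have both ports open. We can therefore fix a mode $\mu$ in which all willing ports are open. Define

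$$\rho=\min\Big(\{s+1\}\cup\big\{\lambda(X):(X,Y)\in\textstyle\bigcup_p\Sigma_p,\ \lambda(Y)=\infty\big\}\Big).\tag{3}$$

The state $\Phi(\Sigma)$ has mode $\mu$. The rest of it is given by the first of the following cases that applies.

*Case 1:* Some port $p$ that is open in mode $\mu$ has $\lambda(Y)<\infty$ for all $(X,Y)\in\Sigma_p$. Point through $p$ with rank 0.

*Case 2:* Some port $p$ has $\lambda(Y)<\rho$ for all $(X,Y)\in\Sigma_p$. Point through $p$ with rank $\rho$. Here $\rho\ge1$, and $p$ is closed because Case 1 does not apply.

*Case 3:* Otherwise, let $B_p$ consist of the signatures $(X,Y)\in\Sigma_p$ with

$$\lambda(Y)=\infty\ \text{ if $p$ is open in mode $\mu$},\qquad \lambda(Y)\ge\rho\ \text{ if $p$ is closed in mode $\mu$}.\tag{4}$$

Every $B_p$ is nonempty, since the first two cases fail. If $\rho\le s$, fix a port $p^*$ and a signature $\sigma^*\in\Sigma_{p^*}$ that attain the minimum in (3). Then $p^*$ is willing and $\sigma^*\in B_{p^*}$. If $\rho=s+1$, fix any $p^*$ and any $\sigma^*\in B_{p^*}$. Call a choice from $\prod_pB_p$ *admissible* if it uses $\sigma^*$ at $p^*$.

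We claim that a state that fits an admissible choice is colored and has rank $r\le\rho$. If $\rho=s+1$, the rank bound is trivial. All chosen signatures then have $\lambda(Y)=\infty$, so (F2) excludes a pointer. If $\rho\le s$, then (F1) at $p^*$ shows that the state has mode $\mu$ and that $r\le\rho$. A pointer through an open port contradicts (F2) and (4). A pointer through a closed port $p$ requires $r\ge1$, so that $\lambda(Y_p)<r\le\rho$, again contradicting (4). This proves the claim.

Let $C'$ be the set of colors in $C_s$ of level at most $\rho$. Form a bipartite graph that joins $\gamma\in C'$ to a port $p\ne p^*$ whenever some $(X,Y)\in B_p$ has $\mathsf{color}(\gamma)\notin X$.

Suppose that a matching of this graph covers $C'$. At each matched port, choose a signature that witnesses the matching edge, and extend this to an admissible choice. By the claim, a fitting state has a color set $Q_0\subseteq C'$. Each of the $|Q_0|$ ports matched to $Q_0$ lacks the mark of a color in $Q_0$, so all of them are exempt. This contradicts Definition 2.

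By Hall's theorem, there is therefore a nonempty $Q\subseteq C'$ whose neighborhood $N(Q)$ has fewer than $|Q|$ ports. Give $\Phi(\Sigma)$ the rank $\rho$, the color set $Q\times\{\rho\}\times\{\mu\}\times\{0,1\}$, and the exempt ports $N(Q)\cup\{p^*\}$. There are $2|Q|$ colors and at most $|Q|$ exempt ports, so this is an $(s+1)$-state. By construction,

$$\mathsf{color}(\gamma)\in X\quad\text{whenever }\gamma\in Q,\ p\text{ is not exempt, and }(X,Y)\in B_p.\tag{5}$$

It remains to check the stated property. Primes refer to $\Sigma'$. In all three cases, the rank of $\Phi(\Sigma')$ is at most $\rho'$.

Suppose that $\Phi(\Sigma)$ points through $p$. Then $\lambda(Y)<\infty$, so $p'$ is willing for $\Sigma'$ and is open in $\Phi(\Sigma')$. If the pointer has positive rank, Case 2 applies. Then $p$ is closed, hence not willing, and so $\lambda(X)=\infty$. Applying (3) to $(Y,X)\in\Sigma'_{p'}$ gives $\rho'\le\lambda(Y)<\rho$. Thus the pointer causes no clash. A pointer through $p'$ is symmetric.

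Finally, suppose that both ports carry the color $(\gamma,\rho,\mu,b)$. Then $\rho'=\rho$ and $\mu'=\mu$. The ports have opposite directions, so exactly one of them is open, say $p$. Since $p'$ is not willing, $\lambda(Y)=\infty$. This gives $(X,Y)\in B_p$. By (3) it also gives $\lambda(X)\ge\rho=\rho'$, so $(Y,X)\in B'_{p'}$. Now (5) puts $\mathsf{color}(\gamma)$ in both $X$ and $Y$, which is impossible for a signature. □

We next apply $\Phi$ to randomized algorithms. Give every node of $\mathcal T$ an independent random string, and independent uniformly random numberings of its in-arcs and its out-arcs. The *$j$-view* of $v$ lists the strings of the nodes within distance $j$ of $v$ and the port numbers of the arcs between them. Nodes in a view are named by the port sequences that lead to them from $v$.

A *$(j,s)$-algorithm* is a measurable map from $j$-views to $s$-states. Its *error* is the probability that a fixed arc has a clash, which by symmetry does not depend on the arc.

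*Proposition 3:* Let $j\ge1$, $s<t$ and $0<\varphi<1$. If some $(j,s)$-algorithm has error at most $\varphi^{4D+3}$, then some $(j-1,s+1)$-algorithm has error at most $2^{4D}\varphi$.

*Proof:* For an arc $e$, let $W_e$ consist of the two port numbers of $e$ and the $(j-1)$-views of its ends. Different branches of $\mathcal T$ carry independent data. Hence the $j$-views of the ends of $e$ are independent given $W_e$. Likewise, given the $(j-1)$-view of a node, the variables $W_e$ at its $2D$ ports are independent.

Put $\theta=\varphi^{2D+1}$. Let $X(v,e)$ be the set of marks that $v$ puts on $e$ with conditional probability at least $\theta$, given $W_e$. By (2),

$$\Pr[v\text{ puts on }e\text{ a mark outside }X(v,e)]\le D\theta.\tag{6}$$

If port $p$ of $v$ leads along $e$ to $u$, write $\sigma_p=(X(v,e),X(u,e))$. Whenever this pair is not a signature, $e$ has a clash with conditional probability at least $\theta^2$. So for each arc, the pair fails to be a signature with probability at most $\varphi^{4D+3}/\theta^2=\varphi$.

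Given the $(j-1)$-view of $v$, let $\Sigma_p$ be the set of signatures that $\sigma_p$ equals with conditional probability at least $\varphi$. The new algorithm outputs $\Phi(\Sigma)$ if $\Sigma$ is a profile, and a fixed state otherwise. Consider two bad events at $v$.

The first is that $\sigma_p\notin\Sigma_p$ for some $p$. There are at most $4^D$ signatures, so its probability is at most $2D(1+4^D)\varphi$.

The second is that some choice from $\prod_p\Sigma_p$ is fitted by no state. Given such a view, that choice is realized with probability at least $\varphi^{2D}$. When it is realized, the event in (6) occurs on some arc at $v$. So the second bad event has probability at most $2D\cdot D\theta/\varphi^{2D}=2D^2\varphi$.

If neither event occurs at either end of an arc, Proposition 2 shows that the arc has no clash. The new error is thus at most $4D(1+4^D+D)\varphi\le2^{4D}\varphi$. □

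*Theorem 1:* Let $a(t)=2^{4(t+1)(t+2)}$. On the tree $\mathcal T$ with $D=16^{t+1}$, every $(t,0)$-algorithm has error greater than $2^{-a(t)}$.

*Proof:* Put $a_j=(10D)^{j+1}$. We show by induction on $j\le t$ that every $(j,t-j)$-algorithm has error greater than $2^{-a_j}$. This suffices because $a_t\le a(t)$.

For $j=0$, the states at the ends of an arc are independent and identically distributed, and they are independent of the arc's port numbers. Classify pointer states by their rank and the direction of the pointer. Classify colored states by their first color in a fixed order. By (2) there are at most $D$ classes, so the two states are in the same class with probability at least $1/D$. In that case some pair of port numbers produces a clash:

- For pointers of equal positive rank, it suffices that one of them uses the arc.
- For pointers of rank 0 and equal direction, the modes agree. If one pointer uses the arc, the other end is closed.
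- For states with a common color, each has fewer than $D$ exempt ports. So the arc can be exempt at neither end.

Each pair of port numbers has probability $D^{-2}$. Hence the error is at least $D^{-3}>2^{-a_0}$.

For $j\ge1$, suppose that the error is at most $2^{-a_j}$, and put $\varphi=2^{-(a_{j-1}+4D)}$. We have

$$(4D+3)(a_{j-1}+4D)\le7D\cdot1.4\,a_{j-1}\le a_j.$$

So Proposition 3 gives a $(j-1,t-j+1)$-algorithm with error at most $2^{-a_{j-1}}$, a contradiction. □

### C. Finite Networks

*Theorem 2:* There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $\Delta$. Consider algorithms that compute a maximal half-duplex schedule on $n$-node forests with in-degrees and out-degrees at most $\Delta$.

(a) A randomized algorithm that succeeds with probability at least $1/4$ on every input needs at least $c\min\{\log\Delta,\sqrt{\log\log n}\}$ rounds.

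(b) A deterministic algorithm needs at least $c\min\{\log\Delta,\sqrt{\log n}\}$ rounds.

*Proof:* (a) It suffices to exclude a $t$-round algorithm with $16^{t+1}\le\Delta$ and $a(t)\le\frac18\log n$. Fix an arc $e$ of $\mathcal T$, and let $S$ be the subtree of nodes within distance $t+1$ of an end of $e$. Then

$$|S|\le2(2D)^{t+1}\le a(t).\tag{7}$$

Take $m=\lfloor\sqrt n\rfloor$ disjoint blocks of $m$ identifiers, and fix one block. Let each node of $\mathcal T$ draw an identifier uniformly from it, run the algorithm, and apply Proposition 1. A node that sees a repeated identifier outputs a fixed state. By Theorem 1, $e$ has a clash with probability greater than $n^{-1/8}$.

An identifier is repeated in $S$ with probability at most $(\log n)^2/m\le n^{-1/8}/2$. Hence some fixed assignment of ports and distinct identifiers to $S$ makes the algorithm fail with probability at least $n^{-1/8}/2$. The ends of $e$ cannot distinguish $S$ from $\mathcal T$ in $t$ rounds.

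Take one such copy of $S$ for each block, and give the unused identifiers to isolated nodes. The copies use independent random bits. So the algorithm succeeds on this forest with probability at most $(1-n^{-1/8}/2)^m<1/4$.

(b) Suppose that the algorithm takes $t'$ rounds. Put $t=3t'+1$ and $a=a(t)$. It suffices to reach a contradiction when $16^{t+1}\le\Delta$ and $4a^2\le n$.

Each node of $\mathcal T$ draws independent uniform numbers $z_1,\dots,z_{2a}$ from $\{1,\dots,2a\}$. It finds the first $i$ for which $z_i$ differs from the $i$-th number of every other node within distance $2t'+1$. It takes $(i,z_i)$, encoded in $\{1,\dots,n\}$, as its identifier. By (7), each index fails with probability at most $1/2$. So a node obtains no identifier with probability at most $2^{-2a}$. Two nodes within distance $2t'+1$ never obtain the same identifier.

Now run the deterministic algorithm and apply Proposition 1, with a fixed output at any node that sees a missing identifier. This is a $(t,0)$-algorithm. If all nodes within distance $t'$ of an end of $e$ have identifiers, these are distinct. The two views then occur together in a valid $n$-node forest, so $e$ has no clash. The error is therefore at most $a2^{-2a}\le2^{-a}$, contrary to Theorem 1. □

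By Markov's inequality, part (a) also bounds, within a factor of 2, the expected completion time of an algorithm that is always correct. Choosing $n$ with $\sqrt{\log\log n}\approx\log\Delta$ shows that no algorithm runs in $o(\log\Delta)+O(\log^* n)$ rounds.

*Remark:* The bounds persist, for success probability $1/2$ in part (a), when all directions come from a single backlog vector $q$ whose entries the nodes know. Given any forest, run such an algorithm first on the arcs along which identifiers decrease, with $q_v=\mathrm{id}(v)$. Run it again on the arcs that still have two uncovered ends, with $q_v=n+1-\mathrm{id}(v)$. The two runs solve the general problem.

## V. Link Scheduling Algorithms

### A. Deterministic Algorithms

Broadcast allows all arcs from one node set to a disjoint node set to be handled at once, because a transmitter can accept every request. Algorithm 1 uses this observation once for each bit of a coloring and each direction.

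> **Algorithm 1: Completion from a coloring.**
>
> *Input:* a schedule, a set $U$ of uncovered nodes, and a proper coloring of $\mathcal G[U]$ with $\chi\ge2$ colors written in binary.
>
> For each bit position and each $b\in\{0,1\}$ in turn, do the following in parallel. Every uncovered $v\in U$ with bit $b$ selects one arc from an uncovered in-neighbor in $U$ with bit $1-b$, if there is one.

*Proposition 4:* Algorithm 1 takes $O(\log\chi)$ rounds and returns a schedule in which every arc of $\mathcal G[U]$ has a covered end.

*Proof:* In each step, the new transmitters and receivers were uncovered and have different bits, and each receiver selects one arc. So the result is a schedule. The colors at the ends of an arc differ in some position. If both ends are uncovered at the corresponding step, the head becomes covered. □

A *$(d,j)$-tree* is a complete $d$-ary tree of depth $j$ with all arcs directed toward the root.

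*Proposition 5:* A forest that contains no $(d,j)$-tree can be properly colored with $O(jd^2)$ colors in $O(j+\log^* n)$ rounds.

*Proof:* Repeat $j$ times the removal of all nodes with fewer than $d$ remaining in-neighbors. By induction, a node that survives $i$ removals is the root of a $(d,i)$-tree; the branches are disjoint because there are no cycles. So all nodes are removed. Color the $j$ layers in parallel by Fact 1, with disjoint palettes. □

*Theorem 3:* A maximal schedule can be computed deterministically in $O(\log\Delta+\log^* n)$ rounds in any network, and in $O(\sqrt{\log n})$ rounds in any forest.

*Proof:* For the first bound, apply Fact 1 and then Algorithm 1. For the second, put $j=\lceil\sqrt{\log n}\rceil$ and $d=2^j$. A $(d,j)$-tree has more than $n$ nodes, so Proposition 5 applies. Algorithm 1 then takes $O(j)$ rounds. □

### B. Randomized Algorithm

Algorithm 2 reduces arbitrarily large in-degrees in a constant number of rounds.

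> **Algorithm 2: Degree reduction with integer parameter $k\ge2$.**
>
> 1. Let $L_1$ be the set of nodes with fewer than $k$ in-neighbors. For $v\notin L_1$, let $P(v)$ be its first $k$ in-neighbors, and let $P(v)=\emptyset$ otherwise. Put $A=\bigcup_vP(v)$. Let $L_2$ be the set of nodes in $A\setminus L_1$ with fewer than $12k^2$ in-neighbors in $A$.
> 2. Every node tosses a fair coin. Every $v\notin L_1$ draws $\pi(v)$ uniformly from $P(v)$. It selects the arc $(\pi(v),v)$ if $v$ has tails and $\pi(v)$ has heads.
> 3. Every uncovered $v\notin A$ selects an arc from a node of $P(v)$ with heads, if there is one.
> 4. Every uncovered node selects an arc from a transmitting in-neighbor, if there is one.

The sets $L_1$ and $L_2$ do not depend on the random choices. Each induces a graph with in-degrees less than $12k^2$.

*Proposition 6:* Algorithm 2 returns a schedule in $O(1)$ rounds. Each $v\notin L_1\cup L_2$ remains uncovered with probability at most $2^{-k}$. This event depends only on the random choices within distance 3 of $v$.

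*Proof:* The transmitters in steps 2 and 3 lie in $A$ and have heads, while the receivers have tails or lie outside $A$. Step 4 creates no new transmitter, and each node selects at most one arc. So the result is a schedule.

A node's selection in steps 2 and 3 depends only on choices within distance 1. Whether a node transmits therefore depends on choices within distance 2, which gives the last claim.

Let $v\notin L_1\cup L_2$. If $v\notin A$, it remains uncovered only if all $k$ nodes of $P(v)$ have tails.

If $v\in A$, take $12k^2$ of its in-neighbors in $A$. For each such $u$, fix a node $w(u)$ with $u\in P(w(u))$. The graph with edges $\{u,w(u)\}$ has at most one cycle in each component, so it is 3-colorable. We can thus keep a set $U$ of $4k^2$ of these in-neighbors with $w(U)\cap U=\emptyset$.

For $x\in w(U)$, put $U_x=\{u\in U:w(u)=x\}$. In step 2, node $x$ selects an arc from $U_x$ with probability $|U_x|/(4k)$. These events are independent because the sets $U_x\cup\{x\}$ are disjoint. If any of them occurs, $v$ is covered by the end of step 4. The probability that none occurs is at most $\exp(-|U|/(4k))=e^{-k}$. □

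*Theorem 4:* In any network, the following hold.

(a) For every $k\ge2$, an $O(\log k)$-round randomized algorithm, which uses neither identifiers nor $n$, returns a schedule in which each arc has two uncovered ends with probability at most $2^{1-k}$.

(b) There is a randomized algorithm that always returns a maximal schedule and takes $O(\log\log n)$ rounds, both in expectation and with probability at least $1-1/n$.

*Proof:* Run Algorithm 2. For $h\in\{1,2\}$, each uncovered node of $L_h$ draws independent uniform numbers $z_1,\dots,z_k$ from $\{1,\dots,24k^2\}$. It finds the first $i$ for which $z_i$ differs from the $i$-th number of each uncovered in-neighbor in $L_h$, and takes the color $(h,i,z_i)$. It fails to obtain a color with probability at most $2^{-k}$.

The coloring is proper and uses at most $48k^3$ colors. Run Algorithm 1 on the colored nodes. An arc can then have two uncovered ends only if one of them was neither covered by Algorithm 2 nor colored. For each node, this has probability at most $2^{-k}$, which proves (a).

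For (b), take $k=\lceil2\log n\rceil$, so that the schedule is maximal with probability at least $1-1/n$. All nodes now stop, except uncovered nodes that have an uncovered neighbor. These run Algorithm 1 with their identifiers as colors, which takes $O(\log n)$ further rounds. □

*Remark:* The constant-time scheduler of [1] stops after $t$ rounds, and its analysis bounds the expected fraction of unresolved links by $2^{-\Omega(t)}$. Theorem 4(a) improves this to $2^{-2^{\Omega(t)}}$ for each link. By Theorem 1, no scheduler without identifiers can guarantee $2^{-a(t)}=2^{-2^{\Theta(t^2)}}$ for each link.

### C. Hybrid Algorithm for Forests

Combining degree reduction with peeling attains the bound of Theorem 2(a).

*Theorem 5:* On forests, there is a randomized algorithm that always returns a maximal schedule and takes $O(\sqrt{\log\log n})$ rounds, both in expectation and with probability at least $1-1/n$.

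*Proof:* We may assume that $n$ is large. Run Algorithm 2 with $k_1=\lceil3\log n\rceil$. With probability at least $1-n^{-2}$, all uncovered nodes lie in $L_1\cup L_2$. Let $\mathcal G_1$ be the disjoint union of the subgraphs induced by the uncovered nodes of $L_1$ and of $L_2$. Its in-degrees are less than $d_1=12k_1^2$. We condition on $\mathcal G_1$.

Put $\ell=\lceil\sqrt{\log\log n}\rceil$, $d=2^\ell$ and $j=\ell+3$. Run Algorithm 2 on $\mathcal G_1$ with $k=d^4$ and fresh randomness. Denote its two sets by $L_1'$ and $L_2'$, and let $Z$ be the set of uncovered nodes of $\mathcal G_1$ outside them.

We show that $\mathcal G_1[Z]$ is unlikely to contain a $(d,j)$-tree. Such a tree has at most $2d^j$ non-root nodes, so $\mathcal G_1$ contains at most $n\,d_1^{2d^j}$ of them. In a fixed tree, choose one leaf below each of the $d^{j-3}$ nodes at depth $j-3$. Since $\mathcal G_1$ is a forest, these leaves are at pairwise distance at least 8. By Proposition 6, they lie in $Z$ independently, each with probability at most $2^{-d^4}$. The probability that some tree lies in $Z$ is therefore at most

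$$n\,d_1^{2d^j}\,2^{-d^{j+1}}=n\,2^{-d^j(d-2\log d_1)}\le n\,2^{-d^j}\le n^{-7}.\tag{8}$$

Here we used $d^j\ge8\log n$, and $d\ge2\log d_1+1$ for large $n$.

Color $\mathcal G_1[Z]$ by Proposition 5, and color the uncovered nodes of $L_1'$ and $L_2'$ by Fact 1, using disjoint palettes. Append to each color one bit that tells whether the node lies in $L_1$ or $L_2$. Except with probability $n^{-2}+n^{-7}$, this properly colors all uncovered nodes of $\mathcal G$ with $O(jd^2+d^{16})=2^{O(\ell)}$ colors. Algorithm 1 completes the schedule, and the total time is $O(\ell+\log^* n)=O(\ell)$.

In the exceptional case, nodes without a color skip this step. We then finish with identifiers, as in Theorem 4(b). □

## VI. Conclusion

We have studied how quickly a maximal schedule of broadcast links can be computed under primary interference with collision-free control messages. The half-duplex constraint alone forces a logarithmic dependence on the degree, and a simple algorithm attains it. On forests, the complexity is $\Theta(\sqrt{\log n})$ deterministically and $\Theta(\sqrt{\log\log n})$ with randomization. For arbitrary networks, we have proved upper bounds of $O(\log n)$ and $O(\log\log n)$. Whether the square-root bounds can also be attained there remains open.
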